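# Duff Is Tough: The Computational Price of Instance-Optimal Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the accuracy of *Duff*, the dataset-distance utility for the exponential mechanism, can be obtained in polynomial time. Gillenwater and Muñoz Medina singled out triangle counting as an open case. For triangles, Duff is within a constant factor of the optimal error on every graph. Assuming that 3SAT needs circuits of nearly exponential size, we show that no efficient private mechanism of any kind does as well, and we determine the loss. The best efficient factor is $\Theta(\log\log(1/\epsilon))$ with constant probability and $(\log(1/\epsilon))^{1-o(1)}$ in expectation. The matching algorithm handles every subgraph count. Other simple statistics lose much more. For the number of frequent items, the loss is almost polynomial even at constant $\epsilon$. Under the bipartite planted clique conjecture, there is a polynomial loss for releasing a single bit.

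## 1 Introduction

An organization that publishes a statistic about people has to limit what the statistic reveals about any one of them. Differential privacy (DP) does this by randomizing the answer. Noise sized for the worst possible dataset is often far larger than the actual dataset requires, so a long line of work, starting with smooth sensitivity [21], adapts the noise to the data.

Statistically, this work has been very successful. The utility function Duff [11], also called inverse sensitivity [1], scores an answer by the number of records that must change to make it correct. The resulting mechanism applies to every real-valued statistic and is close to optimal on each dataset. Its score, however, is the solution of a combinatorial optimization problem. The authors of [11] end by asking whether Duff can be instantiated for further tasks, such as counting triangles.

Hardness of the score does not settle this question. A practitioner wants Duff's accuracy, and a relaxation or an unrelated mechanism might provide it. The goal of this paper is to prove limits that apply to *all* polynomial-time mechanisms. Under the hypotheses stated in Section 2, we show the following.

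- **Triangles.** Efficient mechanisms lose a factor $\Theta(\log\log(1/\epsilon))$ with constant probability and $(\log(1/\epsilon))^{1-o(1)}$ in expectation. The factor is almost polynomial in $1/\epsilon$ for mechanisms that, like Duff, report at least the true count with constant probability.
- **Frequent items.** At every constant $\epsilon$, efficient mechanisms lose a factor $2^{(\log N)^{1-o(1)}}$ in expected error, where $N$ is the number of items.
- **One bit.** There is a simple yes/no statistic that Duff releases correctly once it is stable under $2/\epsilon$ changes. Efficient mechanisms fail even when it is stable under $n^{\Omega(1)}/\epsilon$ changes.

Sections 2 and 3 give definitions and discuss earlier work. Section 4 describes the three statistics and states the lower bounds. Section 5 gives the matching algorithm for subgraph counts. All proofs are in the appendix.

## 2 Definitions

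Two datasets are **neighbors** if they differ by the addition or removal of one element, and $d(S,S')$ is the length of a shortest chain of neighbors from $S$ to $S'$. For graphs, the vertex set is public and the elements are the edges. A statistic $T$ is a real function of the dataset that takes finitely many values. Logarithms are natural unless a base is shown.

**Definition 1.** A mechanism $\mathcal M$ is **$(\epsilon,\delta)$-DP** if $\Pr(\mathcal M(S)\in A)\le e^\epsilon\Pr(\mathcal M(S')\in A)+\delta$ for all neighbors $S,S'$ and all events $A$.

Applying the definition along a chain shows that whenever $d(S,S')\le j$,
$$\Pr(\mathcal M(S)\in A)\ \ge\ e^{-\epsilon j}\Pr(\mathcal M(S')\in A)-\delta/\epsilon. \tag{1}$$

**Definition 2** ([1]). The **local modulus** of $T$ at $S$ and the **local minimax benchmark** are
$$\omega(S,k)=\max_{S':\,d(S,S')\le k}|T(S')-T(S)|,\qquad \Phi_\epsilon(S)=\max_{k\ge0}e^{-\epsilon k}\omega(S,k).$$

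If $S'$ attains $\Phi_\epsilon(S)$, then (1) forces every $(\epsilon,0)$-DP mechanism to have expected error at least $\Phi_\epsilon(S)/2$ on $S$ or on $S'$. This is the sense in which $\Phi$ is the optimal error at $S$.

**Definition 3.** Given a tolerance function $b\ge0$ on datasets, **Duff** is the utility
$$u_b(x,S)=-\min\{d(S,S'):|x-T(S')|\le b(S')\},$$
where $\min\emptyset=\infty$. The associated exponential mechanism [20] outputs $x$ with density proportional to $\exp(\epsilon u_b(x,S)/2)$.

The case $b=0$ is the utility of [11], and a constant tolerance appears in [1]. A positive tolerance lets us use Lebesgue measure for integer-valued statistics. Since $-u_b(x,\cdot)$ is the distance to a fixed set, the mechanism is $(\epsilon,0)$-DP.

**Definition 4.** Let $\mathcal E$ be a nonempty list of nonempty subsets of a finite universe, each of size at most $D$. The **pattern count** of degree $D$ is $T(S)=\#\{e\in\mathcal E:e\subseteq S\}$.

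The number of copies of any fixed subgraph is a pattern count. When running time is ignored, Duff attains the benchmark.

**Proposition 1.**

(a) *For every nonconstant statistic there is a tolerance with which Duff has expected error at most $12\,\Phi_{\epsilon/6}(S)$ on every $S$.*

(b) *Let $T$ be a pattern count of degree $D$, and let $\epsilon=1/k$ for an integer $k\ge D$. Then $c\,\omega(S,k)\le\Phi_\epsilon(S)\le C\,\omega(S,k)$. With tolerance $\omega(\cdot,k)$, the output $X$ of Duff satisfies*
$$\Pr\big(|X-T(S)|>t\,\omega(S,k)\big)\le Ce^{-ct^{1/D}}\ \text{ for all }t\ge 0,\qquad \Pr(X\ge T(S))\ge c.$$
*The constants $c,C>0$ depend only on $D$.*

Lower bounds on running time need assumptions. The first concerns the densest subgraph problem. Given $2\le K\le N$ and $g>1$, call a graph on $[N]$ a **YES graph** if it has a $K$-clique. Call it a **NO graph** if every $K$ of its vertices span at most $\binom K2/g$ edges.

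**Hypothesis 1.** For every $\gamma\in(0,1)$, no family of polynomial-size circuits, given $K$ and the graph, separates YES graphs from NO graphs when $g=2^{(\log_2N)^{1-\gamma}}$.

Manurangsi [19, Theorem 1] proves this for polynomial-time algorithms under Almost-ETH, which says that 3SAT on $n$ variables has no $O(2^{n^{1-\beta}})$-time algorithm for any $\beta>0$. The reduction is deterministic, so Hypothesis 1 follows from Almost-ETH for circuits.

The second assumption is the bipartite planted clique conjecture [3, Conjecture 2.3], in its constant-advantage form. Only Theorem 4 uses it.

**Hypothesis 2.** Let $m$ and $n$ be polynomially related, and let $k_m=o(\sqrt m)$ and $k_n=o(\sqrt n)$. No randomized polynomial-time algorithm distinguishes, with constant advantage, a uniform $m\times n$ sign matrix from one in which a uniformly chosen $k_m\times k_n$ submatrix has been set to $+1$.

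## 3 Related work

Johnson and Shmatikov [13] used dataset distance as a score for genomic statistics. Gillenwater and Muñoz Medina [11] related it to smooth sensitivity, and Asi and Duchi [1] proved its near-optimality. Approximate versions are developed in [2]. Proposition 1 is a short combination of these ideas with the smooth bounds of [21]. We include it to show that our gaps are purely computational.

Efficient mechanisms for subgraph counts fall into two groups. The first bounds the local sensitivity near the input [21, 14, 24, 7]. Dong and Yi [7] prove a form of instance optimality for this approach, treating $\epsilon$ as a constant. The hidden dependence on $1/\epsilon$ is polynomial: for triangles in a large $K_{2,n}$, noise scaled to smooth sensitivity exceeds the benchmark by a factor of order $1/\epsilon$.

The second group discards influential records [6, 15, 22, 8]. These mechanisms are biased downward and lose factors that grow with $n$, the slowest being the $\log\log n$ of the generalized exponential mechanism [22]. Our algorithm combines tools from both groups. Our lower bounds show that efficient, nearly optimal mechanisms can avoid neither the bias nor the doubly logarithmic loss.

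Known hardness results are of other kinds. Karwa et al. [14] show that the smooth sensitivity of a certain subgraph count is NP-hard to compute, which rules out one mechanism. Linder et al. [18] prove query lower bounds when the statistic is a black box. Lower bounds against all efficient mechanisms are known for tasks with high-dimensional outputs, including synthetic data [23], learning [4] and sparse mean estimation [10]. We share with [4, 10] the idea of using group privacy to turn a mechanism into an algorithm. We know of no earlier lower bound against all efficient mechanisms for instance-optimal release of an explicit real-valued statistic.

## 4 The computational price of Duff

### 4.1 Instantiations

**Triangles.** Let $T(G)$ be the number of triangles in $G$. The codegree of two vertices is their number of common neighbors. Let $\kappa_k(G)$ be the largest total codegree of at most $k$ distinct pairs. Let $\rho_k(G)=\max_{1\le|U|\le k}e(U)/|U|$, where $e(U)$ counts the edges inside $U$.

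**Lemma 1.** $\omega(G,k)\le\kappa_k(G)+2k\rho_k(G)+k^{3/2}$.

Intuition: The middle term is the difficult one. Joining an isolated vertex to a set $U$ creates $e(U)$ triangles, so the right amount of noise depends on whether $G$ hides a dense set of $k$ vertices.

A **triangle counter** is a randomized algorithm that takes a graph on $n$ vertices and an integer $k\le n$, runs in time polynomial in $n$, and is $(1/k,1/k^2)$-DP. Thus $k=1/\epsilon$. It has **ratio** $R$ if, for all sufficiently large $k$ and all inputs $G$,
$$\Pr\big(|\mathcal M(G)-T(G)|\le R(k)\,\omega(G,k)\big)\ge2/3.$$
By Proposition 1, Duff meets this accuracy requirement with constant $R$.

**Frequent items.** Each individual holds a basket, which is a subset of $[N]$, and a dataset is a multiset of baskets. Given a public threshold $\theta$, the statistic is the number of items that occur in at least $\theta$ baskets.

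**Majorities.** Each individual $i\in[n]$ has a public vector $a_i\in\{-1,0,1\}^m$, with $m\le n$. The dataset $S\subseteq[n]$ is private; it might list the people with some diagnosis. Let $T(S)=1$ if more than half of the coordinates of $\sum_{i\in S}a_i$ are positive, and $T(S)=0$ otherwise. The **margin** of $S$ is its distance to a dataset with the other answer. Duff on $\{0,1\}$, with zero tolerance, is correct with probability above $2/3$ whenever the margin is at least $2/\epsilon$.

### 4.2 Utility bounds

Our main theorem describes the output distribution of any accurate triangle counter.

**Theorem 1.** *Assume Hypothesis 1 and fix $\gamma\in(0,1)$. Let $\mathcal M$ be a triangle counter with ratio $R$, where $1\le R(k)\le(\log k)/450$ for large $k$. Then for infinitely many $k$ there are a graph $G$ on at most $k^2$ vertices and a number $x\ge\omega(G,k)$ such that*
$$\Pr\big(32^ix\le\mathcal M(G)-T(G)<32^{i+1}x\big)\ \ge\ e^{-230R(k)}\qquad\text{for all }1\le i\le\lceil(\log k)^{1-\gamma}\rceil.$$

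Intuition: Suppose $G$ hides a dense set of $k$ vertices. Joining $O(R)$ isolated vertices to it creates so many triangles that an accurate mechanism must report them. This takes $O(R/\epsilon)$ edits, so the mechanism must give the same answer on $G$ with probability $e^{-O(R)}$. Duff knows whether the dense set exists and how dense it is. An efficient mechanism does not, and must reserve probability for every possible density. The proof is thus a packing argument [12] against nearby datasets that do not exist but cannot be efficiently ruled out.

**Corollary 1.** *Assume Hypothesis 1.*

(a) *No triangle counter has ratio $\frac1{500}\log\log k$.*

(b) *Fix $a>0$ and $\gamma\in(0,1)$. No triangle counter satisfies, for all large $k$, all $G$ and all $t\ge1$,*
$$\Pr\big(|\mathcal M(G)-T(G)|>t\,(\log k)^{1-\gamma}\omega(G,k)\big)\le t^{-a}.$$
*In particular, none has expected error at most $(\log k)^{1-\gamma}\omega(G,k)$ on all inputs.*

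Faster-than-polynomial tails were a central goal of [11]. Part (b) says that, at the optimal scale, an efficient mechanism cannot even have Cauchy tails. The loss is far larger if we forbid systematic undercounting.

**Theorem 2.** *Assume Hypothesis 1 and fix $\eta,\gamma\in(0,1)$. Suppose a triangle counter satisfies $\Pr(\mathcal M(G)\ge T(G))\ge\eta$ on all inputs. Then for infinitely many $k$ there is a graph $G$ on which, with probability at least $\eta/6$, its error is at least $2^{(\log k)^{1-\gamma}}\omega(G,k)$.*

This covers every mechanism that adds symmetric noise to the true count, however the noise depends on the graph. Duff satisfies the same probability condition and has expected error $O(\omega(G,k))$.

The triangle bounds concern $\epsilon\to0$, and Theorem 5 shows that they must. For frequent items, a large gap appears at constant $\epsilon$.

**Theorem 3.** *Assume Hypothesis 1, and fix $\epsilon>0$ and $\alpha,\gamma\in(0,1)$. No polynomial-time $(\epsilon,1/N)$-DP mechanism for the number of frequent items satisfies, for all large $N$, all $\theta$ and all $S$,*
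$$\mathbb E|\mathcal M(S)-T(S)|\le2^{(\log N)^{1-\gamma}}\big(1+\Phi_\alpha(S)\big).$$

The parameter $\alpha$ may be much smaller than $\epsilon$, so raising the privacy budget by a constant factor does not close the gap to Proposition 1(a). For majorities, even a polynomial increase does not close it.

**Theorem 4.** *Assume Hypothesis 2. No polynomial-time algorithm, given the public vectors, $S$ and $\epsilon$, is $(\epsilon,\epsilon)$-DP and returns the majority statistic with probability at least $2/3$ whenever $n$ is large and the margin is at least $n^{1/61}/\epsilon$.*

## 5 Sampling algorithms

We now match Corollary 1 for every pattern count, using three known tools. The first is the linear program of [15],
$$f_\tau(S)=\max\Big\{\sum_{e\subseteq S}x_e\ :\ 0\le x_e\le1,\ \ \sum_{e:\,z\in e\subseteq S}x_e\le\tau\text{ for every }z\Big\},$$
where $e$ ranges over $\mathcal E$. The second is a crude smooth bound in the style of [21, 7]. With $\ell$ as in Algorithm 1, let
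$$\Delta_j(S)=\max_{|A|=j}\#\{e\in\mathcal E:A\subseteq e\subseteq S\cup A\},\qquad\Gamma(S)=\sum_{j=1}^D\ell^j\Delta_j(S).$$
This bound is within a factor $k^{O(D)}$ of $\omega(S,k)$, which leaves only $O(\log k)$ candidates for $\tau$. The third tool, the generalized exponential mechanism [22], chooses among them.

> **Algorithm 1: Private pattern counting**
>
> **Input:** dataset $S$, integer $k$, and $\eta\in(0,1)$.
>
> 1. Set $q=4D+4$, $\ \ell=(4q+5)k$, $\ m=\lceil(D+3)\log_2\ell\rceil$ and $r=1+\log((m+1)/\eta)$.
> 2. Draw $Z_1\sim\mathrm{Lap}(1/q)$ and an independent symmetric $Z_2$ with $\Pr(|Z_2|>z)=(1+z)^{-q}$.
> 3. Set $\tau_0=\ell\,\Gamma(S)e^{Z_1}$ and $Y_0=T(S)+\Gamma(S)Z_2$.
> 4. For $0\le i\le m$, set $\tau_i=2^{-i}\tau_0$, $\ v_i=f_{\tau_i}(S)-r\ell\tau_i$ and $s_i=\max_j\frac{v_j-v_i}{\tau_i+\tau_j}$.
> 5. Draw $i$ with probability proportional to $e^{-s_i/\ell}$, and set $Y=f_{\tau_i}(S)+\mathrm{Lap}(\ell\tau_i)$.
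> 6. Return the point of $[Y_0-\tau_0,\,Y_0+\tau_0]$ nearest to $Y$.

As usual, we treat sampling from these elementary distributions as exact.

**Theorem 5.** *Fix $D$ and let $k\ge\max(D,16)$. Algorithm 1 is $(1/k,0)$-DP and runs in polynomial time. There is a constant $C$, depending only on $D$, such that on every dataset:*

(a) *with $\eta=1/10$, its error is at most $C(\log\log k)\,\omega(S,k)$ with probability at least $2/3$;*

(b) *with $\eta=\ell^{-2D-2}$, its expected error is at most $C(\log k)\,\omega(S,k)$.*

Neither factor depends on the size of the dataset. For triangles, the first is optimal up to a constant and the second up to a factor $(\log k)^{o(1)}$.

## 6 Conclusion

Under established hardness hypotheses, the accuracy of Duff cannot be reproduced efficiently, even for explicit statistics that return one number or one bit. For triangles we determined the loss in both typical and expected error. It would be interesting to classify the subgraphs whose counts have this gap, since the edge count does not. We also do not know whether Theorem 4 follows from a worst-case assumption.

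## Broader impact

These results bear on how private statistics should be read. An efficient triangle counter that is close to optimal on all graphs must undercount on some of them, and users of its output should allow for that bias. Our hard datasets are artificial, so the results do not show that existing mechanisms perform badly on real data.

## A Additional proofs

### A.1 Proof of Proposition 1

(a) Let
$$b(S)=\max_{j\ge0}e^{-\epsilon j/6}\operatorname{diam}\{T(S'):d(S,S')\le j\}.$$
Then $0<b(S)\le2\Phi_{\epsilon/6}(S)$. Inclusion of balls gives $b(S')\le e^{\epsilon d(S,S')/6}b(S)$.

Fix $S$ and write $b=b(S)$. If $u_b(x,S)=-j$, then $|x-T(S)|\le2e^{\epsilon j/6}b$. The weight $e^{-\epsilon j/2}$ of $x$ is therefore at most $\min\{1,(2b/|x-T(S)|)^3\}$. The weight is $1$ within distance $b$ of $T(S)$, so the normalizing constant is at least $2b$. The expected error is at most
$$\frac1b\Big(\int_0^{2b}y\,dy+\int_{2b}^\infty y\,(2b/y)^3\,dy\Big)=6b.$$

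(b) We first show that
$$\omega(S,j)\le(Dj/k)^D\,\omega(S,k)\qquad\text{for }j\ge k. \tag{2}$$
Since $T$ is monotone, $\omega(S,j)$ is attained by only adding, or only removing, a set $A$ of at most $j$ elements. If $|A|\le k$ there is nothing to prove. Otherwise, apply a uniformly random $k$-subset of these edits. Each member of $\mathcal E$ created or destroyed by $A$ is still created or destroyed with probability at least $((k-D+1)/j)^D\ge(k/(Dj))^D$. This proves (2), and the comparison with $\Phi_\epsilon$ follows.

Let $W=\omega(S,k)$, which is positive because $k\ge D$. For $i\ge0$, consider the points $x$ with $ik\le-u_b(x,S)<(i+1)k$. By the triangle inequality and (2), they lie within
$$3\,\omega(S,(i+2)k)\le3(D(i+2))^DW$$
of $T(S)$. Their total weight is thus at most $6(D(i+2))^De^{-i/2}W$. The interval $[T(S)-W,T(S)+W]$ has weight $1$ throughout, so the normalizing constant lies between $2W$ and $CW$.

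Summing over the $i$ with $3(D(i+2))^D>t$ gives the tail bound. The upper half of the interval gives $\Pr(X\ge T(S))\ge1/C$. ∎

### A.2 Proof of Lemma 1

By monotonicity it suffices to remove, or to add, a set $A$ of at most $k$ edges. Removal destroys at most $\kappa_k(G)$ triangles.

Addition creates at most $\kappa_k(G)$ triangles with exactly one new edge. A triangle with exactly two new edges, meeting at $v$, has its old edge inside the neighborhood $N_A(v)$ of $v$ in $A$. There are at most $\rho_k(G)\sum_v|N_A(v)|\le2k\rho_k(G)$ of these. Finally, $k$ edges span at most $k^{3/2}$ triangles. ∎

### A.3 The hard graphs

Fix $\gamma\in(0,1)$ and use Hypothesis 1 with $g=2^{(\log_2N)^{1-\gamma/2}}$. Throughout, $N$ is sufficiently large and $2\le K\le N$. Set
$$B=N^8,\qquad k=KB,\qquad m=\lceil(\log k)^{1-\gamma}\rceil,\qquad\Lambda=\log_2(NB),$$
$$q_i=32^iN^{-3},\qquad\theta_i=q_ik\qquad(0\le i\le m).$$
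Then $32^m\le\sqrt g/6\le N$, so $q_i\le N^{-2}$. Also $\theta_0\ge2N^5\ge\sqrt k$.

Divide a set of $NB$ vertices into blocks $V_1,\dots,V_N$ of size $B$.

**Lemma 2.** *For each $1\le i\le m$ there is a graph $H_i$ on these vertices in which:*

1. *every vertex has between $q_iB/2$ and $2q_iB$ neighbors in each block other than its own;*
2. *all codegrees are at most $2\theta_0$;*
3. *any disjoint sets $X,Y$ are joined by at most $2q_i|X||Y|+2\Lambda(|X|+|Y|)$ edges.*

*Proof.* Include each edge independently with probability $q_i$. Since $q_iB\ge N^5$, the Chernoff bound gives property 1 with probability $1-o(1)$.

A binomial variable $Z$ satisfies $\mathbb E\,2^Z\le e^{\mathbb EZ}$, and hence $\Pr(Z\ge2\mathbb EZ+s)\le2^{-s}$. So, except with probability $1/(NB)$, all codegrees are at most $2q_i^2NB+3\Lambda\le2\theta_0$. By the same inequality, property 3 fails with probability at most $\sum_{x,y\ge1}(NB)^{x+y}(NB)^{-2(x+y)}=o(1)$. ∎

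Fix these graphs. Given a tuple $\mathbf F=(F_1,\dots,F_m)$ of graphs on $[N]$, let $G_i$ consist of the edges of $H_i$ that join $V_u$ to $V_v$ for some edge $uv$ of $F_i$. Let $G(\mathbf F)$ be the disjoint union of $G_1,\dots,G_m$ and $N$ spare isolated vertices. It has between $k$ and $k^2$ vertices.

**Lemma 3.** $\rho_k(G_i)\le6q_iB\,\rho_K(F_i)+2N\Lambda$.

*Proof.* Write $\rho=\rho_K(F_i)$. Every $Z\subseteq[N]$ spans at most
$$\rho\Big(|Z|+\frac{|Z|(|Z|-1)}{K-1}\Big)$$
edges of $F_i$. The first term suffices when $|Z|\le K$. The second suffices otherwise, by averaging over the $K$-subsets of $Z$.

Let $U$ be a set of at most $k$ vertices of $G_i$. Put $x_u=|U\cap V_u|/B$ and $\sigma=\sum_ux_u=|U|/B\le K$. Placing each $u$ in $Z$ independently with probability $x_u$ gives
$$\sum_{uv\in F_i}x_ux_v\le\rho\Big(\sigma+\frac{\sigma^2}{K-1}\Big)\le3\rho\sigma.$$
Summing property 3 over the edges of $F_i$ now gives $e(U)\le2q_iB^2\cdot3\rho\sigma+2N\Lambda|U|$. ∎

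Say that $\mathbf F$ has **type 0** if all its entries are NO graphs. For $i\ge1$, say that it has **type $i$** if $F_i$ is a YES graph and all other entries are NO graphs.

**Lemma 4.** *Let $G=G(\mathbf F)$.*

(a) *If $\mathbf F$ has type 0, then $\omega(G,k)\le5k\theta_0$.*

(b) *If $\mathbf F$ has type $i\ge1$, then for each integer $1\le L\le N$ there is a graph $G'$ with*
$$d(G,G')=Lk,\qquad Lk\theta_i/8\le T(G')-T(G)\le Lk\theta_i,\qquad\omega(G',k)\le14k\theta_i.$$

*Proof.* In a NO graph, a set of $j\le K$ vertices spans at most $\min\{j^2/2,K^2/(2g)\}\le jK/(2\sqrt g)$ edges. By Lemma 3, a NO graph in position $i$ gives
$$\rho_k(G_i)\le3\theta_i/\sqrt g+2N\Lambda\le\theta_0.$$
An arbitrary graph has $\rho_K\le K/2$ and so gives $\rho_k(G_i)\le4\theta_i$. The value of $\rho_k$ on a disjoint union is the maximum of its values on the parts. Part (a) now follows from Lemma 1 and property 2.

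For (b), let $U$ be the union of the blocks of $G_i$ indexed by a $K$-clique of $F_i$, so that $|U|=k$. By property 1, every vertex of $G$ has at most $2\theta_i$ neighbors in $U$, and every vertex of $U$ has at least $(K-1)q_iB/2\ge\theta_i/4$. Hence $k\theta_i/8\le e(U)\le k\theta_i$. Form $G'$ by joining $L$ spare vertices to all of $U$. This adds $Lk$ edges and $Le(U)$ triangles.

In $G'$, two of these $L$ vertices have codegree $k$. A pair containing exactly one of them has codegree at most $2\theta_i$. Any other pair has codegree at most $2\theta_0+L\le2\theta_i$. Therefore $\kappa_k(G')\le N^2k+2k\theta_i\le3k\theta_i$. Also $\rho_k(G')\le\rho_k(G)+L\le5\theta_i$. Lemma 1 gives $\omega(G',k)\le14k\theta_i$. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

Fix a triangle counter $\mathcal M$, run with the parameter $k$ above. Let $W_1,\dots,W_m$ be intervals whose finite endpoints are rationals of polynomial bit length. Define
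$$\pi_i(\mathbf F)=\Pr\big(\mathcal M(G(\mathbf F))-T(G(\mathbf F))\in W_i\big).$$
The next lemma lets us transfer constraints from the different types to a single tuple of type 0. It uses the covering argument of [16, 9].

**Lemma 5.** *Let $p\ge1/k$. Suppose that*

(i) *$\pi_i(\mathbf F)\ge2p$ for every $i\ge1$ and every $\mathbf F$ of type $i$, and*

(ii) *every $\mathbf F$ of type 0 has an index $i$ with $\pi_i(\mathbf F)<p$.*

*Then a circuit of size $N^{O(1)}$ separates YES graphs from NO graphs for this $N$ and $K$.*

*Proof.* A *context* is an index $i$ together with NO graphs for all positions other than $i$. It *covers* a graph $F$ if placing $F$ in position $i$ gives $\pi_i<p$.

Let $\mathcal U$ be a nonempty set of NO graphs. By (ii), some index $i$ has $\pi_i<p$ on at least a $1/m$ fraction of $\mathcal U^m$. Averaging over the other positions gives a context that covers a $1/m$ fraction of $\mathcal U$. Start with the set of all NO graphs, which has size at most $2^{N^2}$, and repeatedly discard the covered ones. We obtain at most $mN^2$ contexts that together cover every NO graph. By (i), a YES graph has $\pi_i\ge2p$ in every context.

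Hard-wire the contexts, the intervals and the graphs $H_i$. Given $F$, estimate $\pi_i$ in each context from $\lceil N^3/p^2\rceil$ runs of $\mathcal M$. Answer NO exactly when some estimate is below $3p/2$. By Hoeffding's inequality, an estimate is off by $p/2$ or more with probability at most $2e^{-N^3/2}$. A union bound over contexts and inputs shows that one choice of random bits works for all inputs. ∎

**Proof of Theorem 1.** Let $R=R(k)$ and $L=\lceil224R\rceil$, so that $L\le225R\le\frac12\log k$. Set
$$x=Lk\theta_0/16,\qquad W_i=[32^ix,32^{i+1}x)=[Lk\theta_i/16,\ 2Lk\theta_i),\qquad p=e^{-L}/4.$$
Note that $p\ge1/k$ and $p\ge e^{-230R}$.

Let $\mathbf F$ have type $i$, and take $G$ and $G'$ from Lemma 4(b). With probability at least $2/3$, the error of $\mathcal M$ on $G'$ is at most $14Rk\theta_i\le Lk\theta_i/16$. In that case $\mathcal M(G')-T(G)\in W_i$. By (1),
$$\pi_i(\mathbf F)\ge\tfrac23e^{-L}-1/k\ge2p.$$
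So condition (i) holds.

If (ii) also held for all large $N$ and all $K$, Lemma 5 would contradict Hypothesis 1. Thus for infinitely many $N$ there are a $K$ and a tuple of type 0 with $\pi_i\ge p$ for every $i$. Its graph $G$ has $\omega(G,k)\le5k\theta_0\le x$ by Lemma 4(a). ∎

**Proof of Corollary 1.** For (a), apply Theorem 1 with $\gamma=1/2$. Its events are disjoint, so $1\ge(\log k)^{1/2}e^{-230R(k)}=(\log k)^{0.04}$ for infinitely many $k$. This is false.

For (b), the assumed tail bound gives ratio $R(k)=3^{1/a}(\log k)^{1-\gamma}$. Apply Theorem 1 with $\gamma/2$, and let $m=\lceil(\log k)^{1-\gamma/2}\rceil$. Comparing its last event with the tail bound at $t=32^m/(2(\log k)^{1-\gamma})$ gives $e^{-230R(k)}\le t^{-a}$. This fails for large $k$ because $R(k)=o(m)$. The statement about expected error follows from the case $a=1$ and Markov's inequality. ∎

**Proof of Theorem 2.** Take $L=1$, $W_i=[k\theta_i/8,\infty)$ and $p=\eta/6$. For a tuple of type $i$, Lemma 4(b) and (1) give $\pi_i\ge\eta/e-1/k\ge2p$. As before, for infinitely many $N$ some tuple of type 0 has $\pi_m\ge p$. By Lemma 4(a), every point of $W_m$ is at least $(32^m/40)\,\omega(G,k)\ge2^m\omega(G,k)$. ∎

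### A.5 Proof of Theorem 3

Suppose that such a mechanism $\mathcal M$ exists, and write $R=2^{(\log N)^{1-\gamma}}$. Set
$$\beta=\gamma/7,\quad g=2^{(\log_2N)^{1-\beta}},\quad h=g^{1/3},\quad J=\lceil\log N/\log h\rceil,\quad t=4J^2.$$
We will decide whether a given graph $F$ is a YES graph or a NO graph. If $K<h^{3/2}$, then NO graphs have no edges and the task is trivial. So assume $K\ge h^{3/2}$.

**Step 1: a gap for set intersections.** We pass to the gap problem studied in [17], using subsampling as in [5]. Put each vertex in a set $A$ independently with probability $2t/K$. Let $I$ be the largest number of common neighbors in $F$ of $t$ distinct vertices of $A$, with $I=0$ if $|A|<t$. We claim that, with probability $1-o(1)$,
$$I\ge K/2\ \text{ if }F\text{ is a YES graph},\qquad I<K/h\ \text{ if }F\text{ is a NO graph}. \tag{3}$$

In a YES graph, $A$ contains $t$ clique vertices except with probability $e^{-t/4}=o(1)$. They have at least $K-t\ge K/2$ common neighbors.

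Now let $F$ be a NO graph and let $|X|\ge K/h$. Then fewer than $K/h$ vertices have more than $|X|/h$ neighbors in $X$. Otherwise, choose $\lceil K/h\rceil$ such vertices and a random subset of $X$ of the same size. Their union has at most $K$ vertices and spans more than $K^2/(2h^3)$ edges in expectation, which is impossible.

Consider a sequence $v_1,\dots,v_t$ with at least $K/h$ common neighbors. Let $X_i$ be the common neighborhood of its first $i$ entries, with $X_0=[N]$. At most $J$ steps have $|X_i|\le|X_{i-1}|/h$. At every other step, there are fewer than $K/h$ choices for $v_i$ given the earlier entries. So there are at most $2^tN^J(K/h)^t$ such sequences. The expected number whose entries are distinct and all lie in $A$ is at most
$$N^J(4t/h)^t\le h^{J^2}h^{-t/2}=o(1).$$
This proves (3), which we assume from now on.

**Step 2: the dataset.** Let $Q=(6t^2/\alpha)^t$ and $w=\lceil(2/\alpha)\log(16RQ)\rceil$. The items are the vertices of $F$. For each $a\in A$, include a group of $2w$ baskets equal to the neighborhood of $a$. Add singleton padding baskets until every item occurs exactly $2wN$ times. Call this dataset $S$, and set $\theta=2wN-(2t-1)w$. Then $T(S)=N$.

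An item can become infrequent only by losing a padding basket or by losing baskets from at least $t$ groups. Since $j$ edits touch at most $j$ groups,
$$0\le N-T(S'')\le j+\binom jtI\le j^t(1+I)\qquad\text{whenever }d(S,S'')\le j. \tag{4}$$
In particular, $\Phi_\alpha(S)\le(t/\alpha)^t(1+I)\le Q(1+I)$. If $F$ is a NO graph, Markov's inequality and (3) give
$$\Pr(\mathcal M(S)\le N-K/4)\le12RQ/h. \tag{5}$$

If $F$ is a YES graph, form $S'$ by deleting $t$ groups that attain $I$. Then $d(S,S')=2tw$ and $T(S')=N-I$. Every item count in $S'$ is an even multiple of $w$, while $\theta$ is an odd multiple. Hence $\omega(S',j)=0$ for $j<w$. For $j\ge w$ we have $j+2tw\le3tj$, so (4) gives $\omega(S',j)\le(3tj)^t(1+I)$. It follows that
$$\Phi_\alpha(S')\le e^{-\alpha w/2}(1+I)\max_{j}e^{-\alpha j/2}(3tj)^t\le e^{-\alpha w/2}Q(1+I)\le\frac{1+I}{16R}.$$
Since $I\ge K/2\ge8R$, the expected error on $S'$ is at most $R+(1+I)/16\le I/4$. So $\mathcal M(S')\le N-I/2\le N-K/4$ with probability at least $1/2$. By (1),
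$$\Pr(\mathcal M(S)\le N-K/4)\ge\tfrac12e^{-2\epsilon tw}-\frac1{\epsilon N}. \tag{6}$$

**Step 3: the test.** We have $t=O((\log N)^{2\beta})$ and $w=O((\log N)^{1-7\beta}+(\log N)^{3\beta})$. Since $\beta<1/7$, both $tw$ and $\log(RQ)$ are $o(\log h)$. So for large $N$ the probability in (5) is at most $h^{-2/3}$, and the probability in (6) is at least $h^{-1/3}$.

Run $\mathcal M$ on $S$ independently $\lceil\sqrt h\rceil$ times, and answer YES if some output is at most $N-K/4$. This takes polynomial time and is correct with probability $1-o(1)$. Amplifying and fixing the random bits gives circuits that contradict Hypothesis 1. ∎

### A.6 Proof of Theorem 4

Suppose that such an algorithm $\mathcal M$ exists. For an integer $s\to\infty$, set
$$m=2s^3,\qquad w=2s^8,\qquad n_0=s^{17},\qquad L=\lfloor s^{1/3}\rfloor,\qquad\epsilon=\frac1{60w}.$$

**Instances.** Take a matrix $X\in\{\pm1\}^{m\times n_0}$ with columns $X_i$, a vector $z\in\mathbb Z^m$ with $\|z\|_\infty\le n_0$, and $y\in\{0,1\}^{n_0}$. For $i\le n_0$, let $a_i=(2y_i-1)X_i$. Put $b=z-\sum_iy_ia_i$.

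For each coordinate $j$, create $2n_0$ extra individuals. The first $|b_j|$ of them have $\operatorname{sign}(b_j)$ times the $j$th unit vector, and the rest have the zero vector. Let $S$ consist of all extra individuals and those $i$ with $y_i=1$. Then $\sum_{i\in S}a_i=z$, and $n=n_0(1+2m)\le5s^{20}$.

Toggling the membership of $i\le n_0$ changes the sum by $-X_i$. Toggling a set $U\subseteq[n_0]$ therefore gives the instance of $(X',z',y')$, where $X'$ is $X$ with the columns in $U$ negated, $z'=z-\sum_{i\in U}X_i$, and $y'$ is $y$ flipped on $U$. Both $b$ and the public vectors are unchanged.

**Distributions.** For $\sigma\in\{+1,-1\}$, define $\mathcal D_\sigma$ as follows. Choose $X$ and $y$ uniformly, and choose a uniform set $P\subseteq[m]$ of size $m/2+\sigma s$. Let $z_j=w+\xi_j$ for $j\in P$ and $z_j=-w+\xi_j$ otherwise, where the $\xi_j$ are independent and uniform on $\{-w/2,\dots,w/2\}$. The correct answer is $(1+\sigma)/2$.

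Call the $s^3+s$ rows with $\operatorname{sign}(z_j)=\sigma$ the majority rows. Define $\mathcal P_\sigma$ like $\mathcal D_\sigma$, with one more step. Choose a uniform set $J$ of $2s$ majority rows and a uniform set $U$ of $2w$ columns, and set $X$ to $\sigma$ on $J\times U$.

**The margin under $\mathcal D_\sigma$ is large.** Changing the answer requires moving at least $s$ coordinates of the sum by at least $w/2$ each. Suppose $Lw$ toggles achieve this. The extra individuals account for total movement at most $Lw\le sw/4$. So there are a set $V\subseteq[n_0]$ of size at most $Lw$ and a vector $v\in\{0,\pm1\}^m$ with $s$ nonzero entries such that
$$\sum_{i\in V}\langle v,X_i\rangle\ge sw/4.$$
By Hoeffding's inequality and a union bound, this has probability at most
$$(n_0+1)^{Lw}(2m)^s\exp\Big(-\frac{sw}{32L}\Big)=o(1),$$
because $L^2\log s=o(s)$. Moreover, $Lw=L/(60\epsilon)\ge n^{1/61}/\epsilon$ for large $s$. So $\mathcal M$ is correct under each $\mathcal D_\sigma$ with probability at least $2/3-o(1)$.

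**The planted distributions are close.** Draw an instance from $\mathcal P_{+1}$, toggle $U$, and put $P'=P\setminus J$. The tuple $(X',y',P',J,U)$ has exactly its distribution under $\mathcal P_{-1}$.

Condition on this tuple. The coordinates of $z'$ are then independent. For $j\in J$ we have $z'_j=-w+\xi_j$, as $\mathcal P_{-1}$ requires. For $j\notin J$, the required uniform distribution is shifted by $-\sum_{i\in U}X_{ji}$. The total variation distance from $\mathcal P_{-1}$ is therefore at most
$$\sum_{j\notin J}\frac{\mathbb E\,|\sum_{i\in U}X_{ji}|}{w+1}\le\frac{m\sqrt{2w}}{w}=o(1).$$

One toggle changes any output probability of $\mathcal M$ by at most $e^\epsilon-1+\epsilon\le3\epsilon$. The $2w$ toggles change it by at most $1/10$. The correct answers under $\mathcal P_{+1}$ and $\mathcal P_{-1}$ differ. So for uniform $\sigma$, the algorithm is correct under $\mathcal P_\sigma$ with probability at most $0.55+o(1)$.

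**The test.** Given an $(s^3+s)\times n_0$ sign matrix $X^0$, choose $\sigma$ uniformly and draw $P,z,y$ as above. Place $\sigma X^0$ in the majority rows of $X$ and fill the other rows uniformly. Run $\mathcal M$ and accept if its answer is correct.

A uniform $X^0$ produces $\mathcal D_\sigma$, and a planted $2s\times2w$ block produces $\mathcal P_\sigma$. The advantage is at least $2/3-0.55-o(1)>0.1$. Since $2s=o(\sqrt{s^3+s})$ and $2w=o(\sqrt{n_0})$, this contradicts Hypothesis 2. ∎

### A.7 Proof of Theorem 5

Write $W=\omega(S,k)>0$ and $\tau^*=DW/k$. Constants $C$ depend only on $D$.

**Lemma 6.**

(a) *For neighbors $S,S'$, we have $\Gamma(S')\le(1+1/\ell)\Gamma(S)$ and $|T(S')-T(S)|\le\Gamma(S)/\ell$. Also $W\le\Gamma(S)\le4\ell^DW$.*

(b) *The function $f_\tau$ has sensitivity at most $\tau$, and $f_\tau\le T$. If $\tau\ge\tau^*$, then $f_\tau(S)\ge T(S)-W$.*

*Proof.* (a) Removing an element does not increase any $\Delta_j$. Adding one increases $\Delta_j$ by at most $\Delta_{j+1}(S)$, where $\Delta_{D+1}=0$. This gives the first inequality. The second holds because one edit changes $T$ by at most $\Delta_1(S)$.

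Removing $k$ elements destroys at most $k\Delta_1(S)$ members of $\mathcal E$, and adding $k$ elements creates at most $\sum_j\binom kj\Delta_j(S)$. So $W\le\Gamma(S)$. If $A$ attains $\Delta_j(S)$, then $\Delta_j(S)\le T(S\cup A)-T(S\setminus A)\le2W$. Summing over $j$ gives the upper bound.

(b) Adding an element keeps every old solution feasible. Removing one discards weight at most $\tau$ from any solution. Clearly $f_\tau\le T$.

Call an element heavy if it lies in more than $\tau^*$ members contained in $S$. Removing $k$ heavy elements would destroy more than $k\tau^*/D=W$ members, so fewer than $k$ elements are heavy. Removing all of them destroys at most $W$ members. Giving weight $1$ to the survivors is feasible. ∎

**Running time.** Each $\Delta_j$ is found by enumerating subsets of members of $\mathcal E$. The remaining work consists of $m+1$ linear programs and elementary arithmetic.

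**Privacy.** By Lemma 6(a), $\log\Gamma$ has sensitivity at most $1/\ell$, so releasing $\tau_0$ is $(q/\ell,0)$-DP.

The density of $Y_0$ is $\frac q2\Gamma^q(\Gamma+|y-T|)^{-q-1}$. Between neighbors, $\Gamma+|y-T|$ changes by a factor of at most $1+2/\ell$. So releasing $Y_0$ is $((3q+2)/\ell,0)$-DP.

Given $\tau_0$, each $s_i$ has sensitivity at most $1$ by Lemma 6(b). Choosing $i$ therefore costs $2/\ell$, and releasing $Y$ costs $1/\ell$. The total is $(4q+5)/\ell=1/k$.

**Accuracy.** Let $E$ be the event that $|Z_1|\le\frac12\log\ell$, that $|Z_2|\le\sqrt\ell$, and that the chosen index has $s_i\le(r-1)\ell$. The index maximizing $v_j$ has score $0$. Hence
$$\Pr(E^c)\le2\ell^{-q/2}+(m+1)e^{-(r-1)}=2\ell^{-2D-2}+\eta.$$

On $E$ we have $|Y_0-T(S)|\le\sqrt\ell\,\Gamma(S)\le\tau_0$, so the final step of the algorithm does not increase the error. By Lemma 6(a), we also have $\tau^*\le\tau_0\le\ell^{D+3}\tau^*$. Some $\tau_j$ therefore lies in $[\tau^*,2\tau^*]$. Rearranging $v_j-v_i\le(r-1)\ell(\tau_i+\tau_j)$ and using Lemma 6(b) gives
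$$T(S)-f_{\tau_i}(S)+\ell\tau_i\ \le\ T(S)-f_{\tau_j}(S)+2r\ell\tau_j\ \le\ W+4r\ell\tau^*\ \le\ CrW.$$
The left side bounds the conditional expectation of $|Y-T(S)|$. Writing $\mathrm{err}$ for the final error, we get $\mathbb E[\mathrm{err}\cdot\mathbf 1_E]\le CrW$.

For (a), we have $r=O(\log\log k)$ and $\Pr(E^c)\le1/5$. By Markov's inequality, $\mathrm{err}\le10CrW$ with probability at least $7/10$.

For (b), we have $r=O(\log k)$ and $\Pr(E^c)\le3\ell^{-2D-2}$. The final step always guarantees $\mathrm{err}\le\Gamma(S)(|Z_2|+\ell e^{Z_1})$. Since $q>2$, this gives $(\mathbb E\,\mathrm{err}^2)^{1/2}\le C\ell^{D+1}W$. By the Cauchy–Schwarz inequality, $\mathbb E[\mathrm{err}\cdot\mathbf 1_{E^c}]\le CW$. Adding the two contributions completes the proof. ∎
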